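# Grids, Lookahead, and the Optimal Accuracy Exponent in Concave Dynamic Programming with Finite Markov Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much computation it takes to bound the value of a concave dynamic program from above and below. We fix an $n$-dimensional polytope of states, a discount factor, and a finite Markov chain of shocks with exponentially many histories. The return and constraint functions are bounded, continuous and concave, and satisfy a uniform Slater condition. If they can be evaluated $P$ times before the initial state is known and $Q\le P$ times afterwards, the smallest worst-case gap between the bounds is $P^{-2/n}Q^{-1/d}$, up to factors $P^{o(1)}$. Here $d$ is a Rényi entropy rate of the shocks divided by the discount rate. Accuracy $\epsilon$ at a single state therefore costs $\epsilon^{-\alpha+o(1)}$, where $1/\alpha=2/n+1/d$. A deterministic method attains this rate from function values alone, with arithmetic of the same order. No method whose bounds are valid with probability one has a better exponent, even on smooth, strongly concave problems with interior solutions.

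## 1 Introduction

Fukushima and Waki (2012) showed that a pair of polyhedral approximations traps the value function of a concave dynamic program between computable bounds. The bounds can be made arbitrarily tight, whatever the kinks and binding constraints of the model. Their theorems do not say what tight bounds cost, or whether another method would be cheaper. This paper answers both questions for their setting, under a Slater condition.

Two families of methods are available. The first stores the value function on a grid. With smoothness, strong concavity and interior solutions, the error is quadratic in the mesh (Santos and Vigo-Aguiar, 1998), so accuracy $\epsilon$ takes about $\epsilon^{-n/2}$ points. Dual dynamic programming builds its grid adaptively. Its guarantees for nonsmooth problems are of order $\epsilon^{-n}$ iterations, or $\epsilon^{-n-1}$ with random sampling (Lan, 2022; Zhang and Sun, 2022; Ju and Lan, 2023; Leclère, 2026). The second family optimizes over a tree of shock histories. It avoids the exponent $n$, but the tree grows exponentially with the horizon. Barros and Guigues (2026) obtain dimension-free iteration counts under strong convexity, again with a steep dependence on the horizon.

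Less is known about what is impossible. Chow and Tsitsiklis (1989, 1991) found matching bounds for models with Lipschitz transition densities, and Rust (1997) showed that randomization helps in such models when the actions are finite. Concavity plays no role there. For convex problems, Zhang and Sun (2022) prove a lower bound with exponent $n/2-1$, but only for their own algorithms and without fixing the shock process.

We show that, for a fixed shock process, neither family is optimal alone, and we find the optimal combination. Suppose a method does $P$ units of work before it learns the initial state and $Q\le P$ units afterwards. Up to subpolynomial factors, the best error it can guarantee is

$$P^{-2/n}\,Q^{-1/d}.$$

The number $d$ depends only on the discount factor and the transition matrix. Accuracy is thus a Cobb–Douglas function of the two kinds of work. If nothing is done after the state is known, the grid exponent $n/2$ is optimal. If only one state matters, the optimal exponent is $\alpha=(2/n+1/d)^{-1}$. This is strictly below both $n/2$ and $d$, and it stays bounded as $n$ grows. The exponents are the same for smooth interior problems as for problems with kinks, unbounded marginal returns and occasionally binding constraints.

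Our arguments draw on several earlier ideas.

- Lookahead with an approximate terminal value is classical (see Bertsekas, 2022). Buşoniu and Munos (2012) grow trees according to discounted probability when the actions are finite. A recent preprint (arXiv:2612.24076) combines Monte Carlo lookahead with stored tables to evaluate a Bellman equation at one state.
- Our grid is the one behind the approximation theorems of Dudley (1974) and Bronshtein and Ivanov (1975), expressed through the envelope of Moreau (1965).
- Our tree solver is a deterministic, error-tolerant, fixed-dimension variant of the method of Dong et al. (2022). It uses the universal barrier of Nesterov and Nemirovskii (1994) and $\ell_1$ steps like those of Chen et al. (2022).
- Our hard problems combine the construction of Boldrin and Montrucchio (1986) with the hidden bumps of Bakhvalov (1959).
- Equations like the one defining $d$ appear in the theory of quantization (Graf and Luschgy, 2000).

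To our knowledge, the tradeoff, the exponent $\alpha$, and the matching lower bound against arbitrary methods are new.

The main limitation is that these are results about exponents. The constants and the subpolynomial factors depend on $n$ and the discount factor and can be very large, and we have not implemented the method. The lower bound covers guaranteed bounds and complete contingent plans. It does not cover Monte Carlo estimates that are allowed to fail, or the choice of the current action alone.

## 2 Setup

The model is that of Stokey, Lucas, and Prescott (1989, Chapter 9), in the notation of Fukushima and Waki (2012). States $x$ and controls $y$ lie in a polytope $X\subset\mathbb R^n$ with nonempty interior. Shocks follow a Markov chain $\pi$ on a finite set $Z$, and $\beta\in(0,1)$. The value function is the bounded solution of

$$V(x,z)=\max_{y\in X}\{r(x,y,z)+\beta\,\mathbb EV(y,z):h(x,y,z)\ge0\},\qquad \mathbb EV(y,z)=\sum_{z'}\pi(z'|z)V(y,z').$$

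A *problem* is a pair $(r,h)$, with $h=(h_1,\dots,h_m)$, such that:

1. $r$ and each $h_i$ are continuous, concave in $(x,y)$, and take values in $[-1,1]$;
2. for each $(x,z)$ there is a $y\in X$ with $\min_ih_i(x,y,z)\ge\sigma$.

We make no Lipschitz or differentiability assumption. The data $X,Z,\pi,\beta,m$ and $\sigma\in(0,1]$ are fixed and known. The letters $C$ and $c$ denote positive constants that depend only on these data and may change from line to line.

A *history* $\omega=(z_0,\dots,z_t)$ is a shock sequence of positive probability. It has depth $t$, last shock $z_\omega=z_t$, and weight

$$w(\omega)=\beta^t\pi(z_1|z_0)\cdots\pi(z_t|z_{t-1}).$$

Its children are its one-period extensions. A *plan* from $(x_0,z_0)$ assigns a control $y_\omega\in X$ to each history. The state $x_\omega$ is $x_0$ at the root, and elsewhere it is the control chosen at the parent. The plan is feasible if $h(x_\omega,y_\omega,z_\omega)\ge0$ for all $\omega$. Its value is $\sum_\omega w(\omega)r(x_\omega,y_\omega,z_\omega)$, and its *loss* is $V(x_0,z_0)$ minus its value.

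A *method* learns about $(r,h)$ through adaptive queries. It makes some of them *offline*, is then told $(x_0,z_0)$, and makes the rest *online*. It returns either a feasible plan or bounds $v^L\le V(x_0,z_0)\le v^U$. We call $v^U-v^L$ the *gap*.

Our method uses only *evaluations*, which return $r$ and $h$ at one point. Its *operations* are evaluations, arithmetic on real numbers, comparisons, square roots, integer parts and memory accesses.

Our lower bound uses problems with $h\equiv1$ and allows much stronger queries. A *general query* specifies a shock $z$ and an upper semicontinuous concave function $\varphi:X\times X\to[-\infty,\infty)$ that is somewhere finite. The reply is a maximizer of $r(\cdot,\cdot,z)+\varphi$, together with the germ of $r$ at that point. Special cases include all derivatives at a point, an exact Bellman maximization with any concave continuation value, and a value of the conjugate $r^*$ used by Fukushima and Waki.

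## 3 Approach

We first measure the size of the shock tree. For $s\in[0,1]$, let $H_s$ be the matrix with entries $(\beta\pi(z'|z))^s$, with entry zero wherever $\pi(z'|z)=0$. Its spectral radius is continuous and strictly decreasing in $s$. It is at least $1$ at $s=0$ and equals $\beta$ at $s=1$. From now on, $s\in[0,1)$ and $d$ are defined by

$$\text{spectral radius of }H_s=1,\qquad d=\frac{s}{1-s}.\tag{1}$$

We assume $s>0$. This says that the number of histories grows exponentially, and it holds for every irreducible chain other than a deterministic cycle. For an irreducible chain, (1) says that $d$ is the Rényi entropy rate of order $s$ divided by $\log(1/\beta)$.

For $K\ge2$, let $I_K$ be the set of histories from $z_0$ with weight above $1/K$. Let the *frontier* $F_K$ consist of their children that are not in $I_K$. (Proofs are collected in appendix A.)

**Lemma 1.** *(i) For every $z_0$, $|I_K|+|F_K|\le CK^s(\log K)^{|Z|}$. (ii) For some $z_0$, $|F_K|\ge K^s$ for all $K\ge2$. (iii) Each $\omega\in F_K$ has $c/K\le w(\omega)\le1/K$ and depth less than $1+\log K/\log(1/\beta)$.*

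The lemma suggests the answer. A tree with about $Q=K^s$ nodes has a frontier of total weight about $Q/K=Q^{-1/d}$. A grid with $P$ points can approximate $V$ within about $P^{-2/n}$. Using the grid only at the frontier multiplies these two numbers. The following theorems show that this product cannot be beaten and that it can be attained. In both, $P\ge Q\ge3$ are integers.

**Theorem 2L.** *Consider a method, possibly randomized, that makes at most $P$ general queries offline and $Q$ online. Suppose it returns either a plan or bounds that are valid with probability one. Then for some problem and initial state, its expected loss or expected gap, respectively, is at least*

$$c\,P^{-2/n}Q^{-1/d}(\log Q)^{-8}.$$

*The problem can be taken to have $h\equiv1$, an interior optimal policy, and an infinitely differentiable return function whose Hessian lies between $-CI$ and $-cI$.*

**Theorem 2U.** *Let $\Lambda=\exp(C\sqrt{\log P\,\log\log P})$ for a suitable $C$. There is a deterministic method that uses at most $\Lambda P$ operations offline and $\Lambda Q$ online and, for every problem and initial state, returns valid bounds with*

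$$v^U-v^L\le\Lambda\,P^{-2/n}Q^{-1/d}.$$

*The evaluations it makes also determine a feasible plan whose value is at least $v^L$.*

The plan is the optimal plan of a polyhedral problem, obtained by applying the lower operator $\mathbb L$ of Fukushima and Waki to $r$ and $h$ on the evaluated points. For the plan we bound the number of evaluations only, not the arithmetic needed to solve that problem.

**Corollary 3.** *Let $a,b\ge0$. As $\epsilon\to0$, a gap or loss of at most $\epsilon$ can be guaranteed with at most $\epsilon^{-a+o(1)}$ evaluations offline and $\epsilon^{-b+o(1)}$ online if and only if*

$$\frac2n\max\{a,b\}+\frac bd\ge1.$$

*In particular, the least worst-case cost of bounding $V$ within $\epsilon$ at a single state, in evaluations or in operations, is*

$$\epsilon^{-\alpha+o(1)},\qquad\frac1\alpha=\frac2n+\frac1d.$$

## 4 Implementation

This section describes the method of Theorem 2U. It must handle the grid and the tree in almost linear time, with no help from smoothness.

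### 4.1 Constraints and boundaries

Fix an interior point $x^\circ$ of $X$ and a number $\theta\in(0,1/2]$. Set

$$\bar r=r+\frac{4}{(1-\beta)\sigma}\min\{0,h_1,\dots,h_m\},\qquad Y=(1-\theta)X+\theta x^\circ.$$

Let $W$ be the bounded solution of

$$W(x,z)=\max_{y\in Y}\{\bar r(x,y,z)+\beta\,\mathbb EW(y,z)\},\qquad x\in X.\tag{2}$$

**Lemma 4.** *$W$ is continuous and concave in $x$, $|W|\le C$, and $V-C\theta\le W\le V$. This remains true if the Slater margin is only $\sigma/2$.*

### 4.2 The offline stage

Value iteration needs a maximization routine that barely amplifies errors. An *inexact reading* of $f$ at $u$ is any number within $\zeta>0$ of $f(u)$.

**Lemma 5.** *Fix $\eta\in(0,1]$. Let $f$ be continuous and concave, with oscillation at most $R$, on a polytope in $\mathbb R^k$ with a bounded number of facets. Then $\max f$ can be estimated within $(1+\eta)\zeta$ using $O(\log^k(2+R/\zeta))$ inexact readings and operations. The estimate is one of the readings.*

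We tabulate a Moreau envelope of $W$, which is smooth even when $W$ is not. Its argument is the state minus the shadow price. One grid therefore does the work of both the primal and the dual grids of Fukushima and Waki.

**Lemma 6.** *Suppose $\log(1/\theta)\le C\log P$. In $CP(\log P)^C$ operations one can build a table from which $W$ can be evaluated at any point of $Y\times Z$, with error at most $CP^{-2/n}$, in $C(\log P)^C$ operations.*

### 4.3 The online stage

The problem on the tree is a sum of many terms, each involving few variables. We need to solve it with only logarithmically many readings per term on average.

**Lemma 7.** *Let $f_1,\dots,f_B$ be continuous convex functions with values in $[0,1]$. Suppose each depends on one or two of the variables $y_1,y_2,\ldots\in Y$. Then $\min\sum_bf_b$ can be estimated deterministically within $CB\zeta$, using $CB\log(2+1/\zeta)$ inexact readings of individual terms and $CB^C\log(2+1/\zeta)$ other operations.*

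**Lemma 8.** *Suppose a routine evaluates $W$ on $Y\times Z$ with error at most $e$, and let $K\ge2$. Then $W$ can be evaluated at any point of $X\times Z$ with error at most $CK^{s-1}(\log K)^{|Z|}e$. This takes $CK^s(\log K)^{|Z|}\log(2+K/e)$ calls to the routine and $CK^C\log(2+K/e)$ other operations.*

Applying Lemma 8 once, with a large $K$, would make the arithmetic too costly. We instead apply it repeatedly with a small $K$, so that each routine serves as the terminal value of the next.

## 5 Example

With $k$ independent and equally likely shocks, (1) gives $d=\log k/\log(1/\beta)$. With two shocks that switch with probability $p$, it becomes $\beta^s(p^s+(1-p)^s)=1$. Table 1 lists some values.

| Shocks | $\beta$ | $d$ | $\alpha$, $n=2$ | $\alpha$, $n=10$ | $\alpha$, $n=50$ |
|---|---|---|---|---|---|
| Seven, equally likely | 0.96 | 47.7 | 0.98 | 4.5 | 16.4 |
| Two, equally likely | 0.96 | 17.0 | 0.94 | 3.9 | 10.1 |
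| Two, $p=0.05$ | 0.96 | 5.7 | 0.85 | 2.7 | 4.7 |
| Two, equally likely | 0.80 | 3.1 | 0.76 | 1.9 | 2.8 |
| Grid exponent $n/2$ | | | 1 | 5 | 25 |

Table 1: Optimal exponents at a single state.

The firm problem of Fukushima and Waki has $n=2$, and they report that doubling the grid roughly halves the gap. This is the rate $P^{-2/n}$, which by Theorem 2L no stored approximation can improve in the worst case. In two dimensions, with patient agents, lookahead adds little. It matters when there are many state variables and the shocks are persistent or heavily discounted.

## A Proofs

### A.1 Proof of Lemma 1

The parent of a frontier history has weight above $1/K$, and a history of depth $t$ has weight at most $\beta^t$. This gives (iii).

The sum of $w(\omega)^s$ over histories of depth $t$ is a row sum of $H_s^t$. By the Jordan form, it is at most $C(1+t)^{|Z|-1}$. Each $\omega\in I_K$ has $(Kw(\omega))^s>1$ and depth at most $C\log K$. Summing over depths bounds $|I_K|$, and $|F_K|\le|Z||I_K|$. This gives (i).

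By the Perron–Frobenius theorem there is a $u\ge0$ with $H_su=u$ and $\max u=1$. Choose $z_0$ with $u(z_0)=1$. Replacing a history by its children preserves the sum of $w(\omega)^su(z_\omega)$. Hence $1=\sum_{F_K}w(\omega)^su(z_\omega)\le|F_K|K^{-s}$, which is (ii).

### A.2 Proof of Theorem 2L

We construct a random problem whose optimal plan scatters the frontier histories over distinct small cells. We then hide an independent sign in each cell.

**Step 1: The problems.** After a translation and dilation, assume $[-2,2]^n\subset X$. Take $z_0$ from Lemma 1(ii). Let $N=4\cdot16^nQ$ and $K=N^{1/s}$, and choose $F\subset F_K$ with $|F|=N$. Choose an integer $T$ with $2\le T\le C\log Q$ that exceeds every depth in $F$. Put

$$\lambda=1-\frac1{2T},\qquad\rho=\frac{c_1}{T^2},\qquad\delta=c_2\,\rho P^{-1/n},$$

where $c_1,c_2\in(0,1)$ are small constants. Then $\lambda^T\ge1/2$, and the numbers $\lambda^0,\dots,\lambda^{T-1}$ are at least $1/(4T)$ apart.

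Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac1{16},\frac1{16}]$, and supported in $(-\frac18,\frac18)$. Draw vectors $b_{t,z}$ independently and uniformly from $[-\rho,\rho]^n$, and define

$$G_z(x)=\lambda x+\sum_{t=0}^{T-1}\chi\big(T(x_1-\lambda^t)\big)\,b_{t,z}.$$

The first coordinate of the state will serve as a clock. The summands have disjoint supports, so $\|DG_z-\lambda I\|\le Cc_1/T$ and $\|D^2G_z\|\le Cc_1$. For small $c_1$, $G_z$ is therefore $1$-Lipschitz. Moreover, every point within $\rho$ of $G_z(X)$ is interior to $X$, because $2\rho<2(1-\lambda)$.

Divide $\mathbb R^n$ into *cells* $\delta(j+[-\frac12,\frac12)^n)$, $j\in\mathbb Z^n$. The *core* of cell $j$ is $\delta(j+[-\frac18,\frac18]^n)$. Let $\phi:\mathbb R^n\to[0,2]$ be smooth, supported in $(-\frac12,\frac12)^n$, and equal to $1+u_1$ for $u\in[-\frac14,\frac14]^n$. Draw independent fair signs $a_j$ for the finitely many cells that meet $X$. With $A=2/(1-\beta)$, set

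$$r_0(x,y,z)=-\tfrac12|x|^2+\tfrac\beta2|y|^2-\tfrac A2|y-G_z(x)|^2,$$

$$r_a=r_0+\psi_a(x),\qquad\psi_a(x)=\rho\delta^2\sum_ja_j\phi(x/\delta-j).$$

If $G_z(x)$ were $\lambda x$, the negative Hessian of $r_0$ would consist of $n$ copies of

$$\begin{pmatrix}1+A\lambda^2&-A\lambda\\-A\lambda&A-\beta\end{pmatrix}.$$

This matrix has determinant $A-\beta-A\beta\lambda^2\ge1$ and positive trace at most $1+2A$. The actual Hessians of $r_0$ and $r_a$ differ from this case by at most $Cc_1$. For small $c_1$ they therefore lie between $-CI$ and $-cI$. Also $|r_a|\le C$, so dividing by a constant gives a problem with $h\equiv1$. We ignore this normalization.

Finally, draw $x_0$ independently and uniformly from $e_1+[-\rho,\rho]^n$, where $e_1$ is the first unit vector. It suffices to bound the gap or loss on average over $(b,a,x_0)$ and the method's random seed.

**Step 2: Optimal plans.** By substitution into the Bellman equation, $r_0$ has value function $V_0(x,z)=-|x|^2/2$ and optimal policy $G_z$. Let $\bar y$ be its optimal plan from $(x_0,z_0)$.

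By induction, the state at depth $k<T$ is within $(k+1)\rho\le1/(16T)$ of $\lambda^ke_1$ in each coordinate. So only the $k$-th cutoff is active there, and it equals $1$. For $\omega=(z_0,\dots,z_t)$ with $t<T$, this gives

$$\bar y_\omega=\lambda^{t+1}x_0+\sum_{k=0}^t\lambda^{t-k}b_{k,z_k}.\tag{3}$$

Let $V_a$ and $y^a$ be the value function and optimal plan for $r_a$. Since $|\psi_a|\le2\rho\delta^2$, we have $|V_a-V_0|\le A\rho\delta^2$. The optimal control at $(x,z)$ maximizes

$$-\tfrac A2|y-G_z(x)|^2+\beta\,\mathbb E(V_a-V_0)(y,z).$$

It is therefore within $2\sqrt\rho\,\delta\le\rho$ of $G_z(x)$, and hence interior. Since $G_z$ is $1$-Lipschitz, taking $c_1\le1/256$ gives

$$|y^a_\omega-\bar y_\omega|\le2T\sqrt\rho\,\delta\le\delta/8\qquad\text{for all }a\text{ and all }\omega\in F.\tag{4}$$

**Step 3: What a query reveals.** We give $b$ to the method for free. For a query $(z,\varphi)$, let $u_0$ and $u_a$ maximize $r_0+\varphi$ and $r_a+\varphi$. Strong concavity and $|\nabla\psi_a|\le C\rho\delta$ imply

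$$c|u_a-u_0|^2\le C\rho\delta|u_a-u_0|.$$

Hence $|u_a-u_0|\le\delta/4$ for small $c_1$.

The cube of side $\delta$ centered at the $x$-component of $u_0$ meets at most $2^n$ cells. Their signs determine $r_a$ whenever $x$ is in that cube, and so they determine $u_a$ and the germ of $r_a$ at $u_a$. We may thus assume that each query *reveals* at most $2^n$ signs, chosen on the basis of what the method already knows.

The *transcript* consists of $b$, $x_0$, the seed, and the revealed cells and signs. Given the final transcript, the other signs are independent and fair.

**Step 4: Many histories stay hidden.** Fix $\omega\in F$. The cells revealed offline do not depend on $x_0$. By (3), given everything except $x_0$, the point $\bar y_\omega$ is uniform on a cube of side at least $\rho\ge\delta$. It therefore lies in some core with probability at least $8^{-n}$. It lies in a cell revealed offline with probability at most $2^nP(\delta/\rho)^n$.

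If $\omega'\in F$ is different from $\omega$, some $b_{k,z}$ appears in (3) for exactly one of the two, with coefficient at least $1/2$. Conditioning on all other variables shows that $\bar y_\omega$ and $\bar y_{\omega'}$ share a cell with probability at most $(2\delta/\rho)^n$.

Since $N\le CP$, we can choose $c_2$ so that

$$2^nP(\delta/\rho)^n+N(2\delta/\rho)^n\le8^{-n}/2.$$

In expectation, then, at least $8^{-n}N/2=2^{n+1}Q$ histories of $F$ have $\bar y_\omega$ in the core of a cell that is not revealed offline and is not shared with another history of $F$. The online queries reveal at most $2^nQ$ of these cells. Call the remaining histories *hidden*. They are determined by the transcript, and their expected number is at least $Q$.

**Step 5: Bounds.** Let $a^+$ and $a^-$ agree with the revealed signs, and have all other signs equal to $+1$ and $-1$ respectively. Both produce the same transcript. There are finitely many sign patterns, so almost surely the reported bounds are valid for both.

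Evaluate the plan $y^{a^-}$ under $r_{a^+}$. Since $\psi_{a^+}\ge\psi_{a^-}$, and the children of $\omega$ have total weight $\beta w(\omega)$,

$$v^U-v^L\ge V_{a^+}(x_0,z_0)-V_{a^-}(x_0,z_0)\ge\sum_\omega\beta w(\omega)\,(\psi_{a^+}-\psi_{a^-})(y^{a^-}_\omega).$$

By (4) and Lemma 1(iii), each hidden history contributes at least $c\rho\delta^2/K$. The expected gap is at least $c\rho\delta^2Q/K$.

**Step 6: Plans.** For a plan $y$, define the Euler residual of $r_0$ by

$$R_\omega(y)=\nabla_yr_0(x_\omega,y_\omega,z_\omega)+\beta\sum_{z'}\pi(z'|z_\omega)\nabla_xr_0(y_\omega,y_{(\omega,z')},z').$$

It is a $C$-Lipschitz function of the controls at the *neighbors* of $\omega$, meaning $\omega$ itself, its parent and its children.

Let $\omega$ be hidden in cell $j$. The plan $y^a$ is interior and optimal for $r_a$, so (4) gives

$$R_\omega(y^a)=-\beta\nabla\psi_a(y^a_\omega)=-\beta\rho\delta\,a_je_1.$$

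The reported plan $y$ is a function of the transcript, while $a_j$ is a fair sign given the transcript. The conditional expectation of $|R_\omega(y)-R_\omega(y^a)|^2$ is therefore at least $(\beta\rho\delta)^2$. Consequently the sum of $|y_{\omega'}-y^a_{\omega'}|^2$ over the neighbors $\omega'$ of $\omega$ has conditional expectation at least $c\rho^2\delta^2$.

Each of these neighbors has weight at least $c/K$, and any history is a neighbor of at most $|Z|+2$ histories. By strong concavity of $r_a$, the loss of $y$ is at least $c\sum_{\omega'}w(\omega')|y_{\omega'}-y^a_{\omega'}|^2$. The expected loss is thus at least $c\rho^2\delta^2Q/K$.

In both cases the theorem follows from $\rho^2\delta^2\ge cP^{-2/n}(\log Q)^{-8}$ and $Q/K\ge cQ^{1-1/s}=cQ^{-1/d}$.

### A.3 Proof of Theorem 2U

Take $\theta=\frac12P^{-2/n-1/d}$. Offline, build the table of Lemma 6. This gives a routine with error bound $e_0=CP^{-2/n}$.

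Let $K=\max\{2,\exp\sqrt{\log P\log\log P}\}$, and let $j\ge1$ be the least integer with $K^{js}\ge Q$. Then $j\le C\sqrt{\log P/\log\log P}$. Online, apply Lemma 8 recursively $j$ times, with error bounds

$$e_{i+1}=CK^{s-1}(\log K)^{|Z|}e_i.$$

All these bounds are at least $P^{-C}$, so the logarithms in Lemma 8 are at most $C\log P$. The final error satisfies

$$e_j\le(C\log P)^{Cj}K^{j(s-1)}e_0\le(C\log P)^{Cj}Q^{-1/d}e_0.$$

The number of operations is at most $(C\log P)^{Cj}K^{js}K^C$, and $K^{js}\le KQ$. Both $(C\log P)^{Cj}$ and $K^C$ are at most $\exp(C\sqrt{\log P\log\log P})$.

If $\widehat W$ is the resulting estimate of $W(x_0,z_0)$, report

$$v^L=\widehat W-e_j,\qquad v^U=\widehat W+e_j+C\theta.$$

By Lemma 4, these bounds are valid whenever the Slater margin is at least $\sigma/2$.

For the plan, add a constant number of offline evaluations. First evaluate $(r,h)$ at every vertex of $X\times X$, for every $z$. Then, for each vertex $x$ of $X$ and each $z$, apply Lemma 5 to $\min_ih_i(x,\cdot,z)$ with exact readings, $\zeta=\sigma/4$ and $\eta=1$. This evaluates a point at which $\min_ih_i\ge\sigma/2$.

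For each $z$, let $r^L$ and $h_i^L$ be the least concave functions on $X\times X$ that match the observed values. They are polyhedral and continuous, take values in $[-1,1]$, and lie below $r$ and $h_i$. By concavity, $h^L$ has Slater margin $\sigma/2$ at every state.

Run on $(r^L,h^L)$, the computation of the bounds receives the same replies and returns the same $v^L$. So the optimal plan for $(r^L,h^L)$ earns at least $v^L$ in that problem. Since $h^L\le h$ and $r^L\le r$, it is feasible for $(r,h)$ and earns at least as much there.

### A.4 Proof of Corollary 3

For necessity, apply Theorem 2L with $P$ equal to the larger of the two budgets.

For sufficiency, apply Theorem 2U with $Q=\lceil\epsilon^{-b}\rceil+2$ and $P=\epsilon^{-\max\{a,b\}+o(1)}$, choosing the $o(1)$ term so that $P$ absorbs the factor $\Lambda$ in the gap. If $b>a$, run both stages online.

The last claim is the case in which there is no offline stage.

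### A.5 Proof of Lemma 4

Fix $(x,z)$ and let $g(y)=r(x,y,z)+\beta\,\mathbb EV(y,z)$. This function is concave, with $|g|\le1/(1-\beta)$.

Suppose $\min_ih_i(x,y,z)=-a<0$. Mix $y$ with a control of margin $\sigma/2$, giving the latter weight $a/(a+\sigma/2)$. The result is feasible, and $g$ falls by at most $4a/((1-\beta)\sigma)$. Hence

$$V(x,z)=\max_{y\in X}\{\bar r(x,y,z)+\beta\,\mathbb EV(y,z)\}.$$

This maximand is concave and bounded by $C$. Replacing $y$ by $(1-\theta)y+\theta x^\circ$ lowers it by at most $C\theta$. So the operator in (2) maps $V$ to a function between $V-C\theta$ and $V$. That operator is a monotone $\beta$-contraction that preserves continuity and concavity, and the claims follow.

### A.6 Proof of Lemma 5

First let the domain be an interval $D$. Take a multiple $J\ge8$ of $4$ with $16/(J-4)\le\eta$. We maintain an interval $I$ containing a maximizer $u^*$, starting from $I=D$.

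In each round, read $f$ at $J+1$ equally spaced points of $I$, endpoints included, and let $v$ be the largest reading. Consider the points one quarter and three quarters of the way along $I$. If one of them has a reading below $v-2\zeta$, its true value is below that of the point with reading $v$. By concavity we can discard the part of $I$ on its far side, which is at least a quarter of $I$.

Stop and return $v$ if no such cut is possible, or if $|I|\le\eta\zeta|D|/(2R)$. There are $O(\log(2+R/\zeta))$ rounds. Clearly $v\le f(u^*)+\zeta$. It suffices to find a point $u$ read in the last round with $\Delta:=f(u^*)-f(u)\le\eta\zeta$.

If no cut is possible, let $q$ be the quarter point farther from $u^*$, so that $|q-u^*|\ge|I|/4$. Let $u$ be a grid point between $u^*$ and $q$ with $|u-u^*|\le|I|/J$. Then $f(q)\ge v-3\zeta\ge f(u)-4\zeta$. Concavity gives $\Delta\le(4/J)(\Delta+4\zeta)$, so $\Delta\le\eta\zeta$.

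If $I$ is short, let $q$ be the endpoint of $D$ farther from $u^*$, and let $u$ be the endpoint of $I$ on that side. Concavity gives $\Delta\le2R|I|/|D|\le\eta\zeta$.

In $k$ dimensions, maximize over one coordinate at a time by nesting this routine, with a parameter $\eta'$ such that $(1+\eta')^k\le1+\eta$. Each partial maximum is concave and upper semicontinuous on an interval, hence continuous. The endpoints of that interval solve linear programs of bounded size.

### A.7 Proof of Lemma 6

**Charts.** Write $X=\{y:\ell_i(y)\ge0,\ i=1,\dots,k\}$, where the $\ell_i$ are nonconstant, affine and at most $1$ on $X$. On $Y$ we have $\ell_i\ge c\theta$. Let $\kappa=1+1/(2\sqrt{nk})$. Divide $Y$ into $C(\log P)^k$ pieces, on each of which every $\ell_i$ lies between two consecutive powers of $\kappa$.

Pick a point $y'$ in a nonempty piece. The ellipsoid

$$\Big\{y:\sum_i\big(\ell_i(y)/\ell_i(y')-1\big)^2\le1\Big\}$$

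lies in $X$. Shrunk about $y'$ by the factor $1/(2\sqrt n)$, it still contains the piece. Let $\mathcal A$ be an affine map from the ball of radius $2\sqrt n$ onto this ellipsoid. Then $\mathcal A([-1,1]^n)$ contains the piece, and $\mathcal A([-2,2]^n)\subset X$.

**Envelopes.** For each chart $\mathcal A$ and shock $z$, define

$$S(p)=\max_{u\in[-1,1]^n}\{W(\mathcal Au,z)+p\cdot u-\tfrac12|u|^2\}.$$

This is the conjugate of a $1$-strongly convex function, so it is convex with a $1$-Lipschitz gradient.

The function $W(\mathcal A\,\cdot,z)$ is concave and bounded by $C$ on $[-2,2]^n$. Its supergradients $g$ at points $u\in[-1,1]^n$ are therefore bounded by $C$. For $p=u-g$, the maximum defining $S(p)$ is attained at $u$. Thus, for a constant integer $R$,

$$W(\mathcal Au,z)=\tfrac12|u|^2-\max_{p\in[-R,R]^n}\{p\cdot u-S(p)\},\qquad u\in[-1,1]^n.\tag{5}$$

By (2), we also have

$$S(p)=\max_{(u,y)\in[-1,1]^n\times Y}\{\bar r(\mathcal Au,y,z)+\beta\,\mathbb EW(y,z)+p\cdot u-\tfrac12|u|^2\}.\tag{6}$$

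Both maximands are concave and bounded by $C$.

**Iteration.** Store estimates of each $S$ on the grid of mesh $\delta=1/\lceil P^{1/n}\rceil$ in $[-R,R]^n$. Choose $\eta$ with $\beta(1+\eta)^2<1$, and suppose all entries have error at most $e$.

Multilinear interpolation then gives $S$ within $e+n\delta^2$. By Lemma 5 and (5), we can evaluate $W$ on $Y\times Z$ within $(1+\eta)(e+n\delta^2)$. By Lemma 5 and (6), we can then recompute every entry within

$$\beta(1+\eta)^2(e+n\delta^2).$$

Start from a table of zeros, for which $e\le C$. After $C\log P$ sweeps, $e\le C\delta^2$. The table has $CP(\log P)^k$ entries, and each use of (5) or (6) costs $C(\log P)^C$ operations.

### A.8 Proof of Lemma 7

Discard unused variables, and let $\nu=2n+2$.

**Step 1: The barrier.** Consider one term $f$. Let $E\subset\mathbb R^D$ be its epigraph over $Y$ or $Y^2$, so that $D+1\le\nu$. Let $\mathbf e$ be the vertical unit vector. For an interior point $\xi=(u,t)$ of $E$, call $\tau=t-f(u)$ its *height*, and define

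$$\Pi(\xi)=\{q:q\cdot(\xi'-\xi)\le1\text{ for all }\xi'\in E\},$$

$$\|\Delta\|_\xi=\max_{q\in\Pi(\xi)}|q\cdot\Delta|,\qquad\Phi(\xi)=\log\operatorname{vol}\Pi(\xi).$$

Since $E$ contains no line, $\Pi(\xi)$ is a convex body, and it contains $0$. Its support function is the gauge $\Delta\mapsto\inf\{\lambda>0:\xi+\Delta/\lambda\in E\}$. In particular, $q\cdot\mathbf e$ ranges over $[-1/\tau,0]$, and $\xi+\Delta$ is interior whenever $\|\Delta\|_\xi<1$.

If $\xi+\Delta$ is interior, then $q\mapsto q/(1-q\cdot\Delta)$ maps $\Pi(\xi)$ onto $\Pi(\xi+\Delta)$. Computing its Jacobian gives

$$\Phi(\xi+\Delta)-\Phi(\xi)=\log\ \operatorname*{average}_{q\in\Pi(\xi)}\ (1-q\cdot\Delta)^{-(D+1)}.\tag{7}$$

So $\nabla\Phi(\xi)$ is $D+1$ times the centroid of $\Pi(\xi)$. Also, if $\|\Delta\|_\xi\le1/2$, the norms at $\xi$ and $\xi+\Delta$ agree within a factor $2$, and differentiating (7) gives

$$|(\nabla\Phi(\xi+\Delta)-\nabla\Phi(\xi))\cdot v|\le C\|\Delta\|_\xi\|v\|_\xi.\tag{8}$$

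The distance from the centroid of a convex body in $\mathbb R^D$ to any supporting hyperplane is at least $1/(D+1)$ of the width in that direction (Bonnesen and Fenchel, 1934). Applying this to $\Pi(\xi)$ yields

$$\nabla\Phi(\xi)\cdot(\xi'-\xi)\le\nu-\|\xi'-\xi\|_\xi\quad(\xi'\in E),\qquad\nabla\Phi(\xi)\cdot\mathbf e\le-1/\tau.\tag{9}$$

**Step 2: Surveys.** Suppose we know linear coordinates whose maximum norm is within a fixed factor $C_1$ of $\|\cdot\|_\xi$. Suppose also that $\tau\ge\zeta/\eta_0$, where $\eta_0$ is a small constant depending on $C_1$. We claim that $C$ readings and operations yield a vector $g$ and new coordinates, with maximum norm $|\cdot|$, such that

$$\tfrac12|v|\le\|v\|_\xi\le\nu|v|,\qquad|(g-\nabla\Phi(\xi))\cdot v|\le\tfrac1{64}|v|.\tag{10}$$

We call this a *survey* at $\xi$.

Test membership in $E$ by using a reading in place of $f$. The test accepts all points of $E+\zeta\mathbf e$, and only points of $E-\zeta\mathbf e$. Because $\xi-\tau\mathbf e\in E$, convexity shows that it accepts all points of $\xi+(1-\eta_0)(E-\xi)$, and only points of $\xi+(1+\eta_0)(E-\xi)$.

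Work in the known coordinates, and let $\Delta$ range over a grid of mesh $\eta_0$ in the unit cube. Test $\xi+\Delta/\lambda$ for $\lambda$ on a grid of mesh $\eta_0$ in $(0,2C_1+1]$. The least accepted $\lambda$ gives the support function of $\Pi(\xi)$ at $\Delta$ within $O(\eta_0)$. Adding this error bound and intersecting the resulting half-spaces gives a polytope $\widetilde\Pi\supset\Pi(\xi)$ at Hausdorff distance $O(\eta_0)$.

In these coordinates, $\Pi(\xi)$ lies in a fixed ball and its width is bounded below in every direction. The family of such bodies is compact, and the centroid is continuous on convex bodies. So for small $\eta_0$, the vector $g$ equal to $D+1$ times the centroid of $\widetilde\Pi$ satisfies

$$|(g-\nabla\Phi(\xi))\cdot v|\le\|v\|_\xi/(64\nu).$$

For small $\eta_0$ we also have $\max_{q\in\widetilde\Pi}|q\cdot v|\le2\|v\|_\xi$.

Choose vertices $q_1,\dots,q_D$ of $\widetilde\Pi$ with the largest absolute determinant. By Cramer's rule, every vertex is a combination of them with coefficients in $[-1,1]$. The coordinates $v\mapsto(q_i\cdot v)_i$ then satisfy (10).

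**Step 3: The algorithm.** If $\zeta>\eta_0/4$, the estimate $0$ suffices. Otherwise, maintain the variables $y_i$ and numbers $t_b$. They define an interior point $\xi_b$ of the epigraph $E_b$ of each term.

Start with all $y_i=x^\circ$ and all $t_b=2$. At these points $\xi_b^0$, the standard coordinates are within a constant factor of the local norms. Take $C_1$ to be at least this constant and at least $24\nu$, and survey every term. Each term keeps an *anchor* $\bar\xi_b$, the point of its latest survey, together with the resulting $g_b$ and $|\cdot|_b$.

Choose a constant $\eta_1\le1/(4\nu)$ so small that, by (8) and (10),

$$|(g_b-\nabla\Phi_b(\xi))\cdot v|\le\tfrac1{32}|v|_b\qquad\text{whenever }|\xi-\bar\xi_b|_b\le2\eta_1.\tag{11}$$

Run one phase for each $\mu=1,\frac12,\frac14,\dots$, ending with the last value that is at least $4\zeta/\eta_0$. Call $\Delta=(\Delta_b)$ a *direction* if it is induced by a change in $(y,t)$. Write

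$$|\Delta|=\sum_b|\Delta_b|_b,\qquad L(\Delta)=\sum_b(\mathbf e/\mu+g_b)\cdot\Delta_b.$$

Within a phase, repeat the following steps.

1. Find a direction with $|\Delta|=1$ for which $-L(\Delta)$ is at least half its maximum over such directions.
2. If $L(\Delta)>-1/16$, end the phase. Otherwise move by $\eta_1\Delta$.
3. For each term with $|\xi_b-\bar\xi_b|_b\ge\eta_1$, take a reading $\tilde f_b$ at its current argument. Replace $t_b$ by $\max\{t_b,\tilde f_b+\mu/2\}$, and survey the term again.

The first step amounts to minimizing a norm, within a factor $2$, on the affine space of directions with $L(\Delta)=-1$. (If $L$ vanishes on all directions, the phase ends.) In the terms' own coordinates, this norm is within a factor $C\sqrt B$ of the Euclidean norm. The projected subgradient method, started at the point of least Euclidean norm, therefore does this in $CB^C$ operations.

We check that the surveys are legitimate. Each $\xi_b$ stays within $2\eta_1$ of its anchor, so it remains interior and (11) applies. Suppose inductively that anchors have height at least $\mu/4$, which remains true when $\mu$ is halved. Since $1/\tau=\|\mathbf e\|_\xi$, the height before the replacement of $t_b$ is at least $\mu/8$.

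After the replacement the height is at least $\mu/4\ge\zeta/\eta_0$, and if $t_b$ was raised it is at most $3\mu/4$. During such a raise, $1-q\cdot\Delta\in[1,6]$ on the polar body, so the local norm changes by a factor of at most $6$. The old coordinates are thus within a factor $24\nu\le C_1$ of the new local norm, as Step 2 requires.

**Step 4: Accuracy.** Let $v^*=\min\sum_bf_b$ and $\Sigma=\sum_bt_b\ge v^*$. At the end of a phase, every direction satisfies $L(\Delta)\ge-|\Delta|/8$.

Apply this to the direction $\Delta$ that leads to an optimal solution with $t_b=f_b$. We have $\|\Delta_b\|_{\xi_b}\ge|\Delta_b|_b/4$, so (9) and (11) give

$$-\tfrac18|\Delta|\le L(\Delta)\le\frac{v^*-\Sigma}\mu+\nu B-\tfrac14|\Delta|+\tfrac1{32}|\Delta|.$$

Hence $\Sigma-v^*\le\nu B\mu$. After the last phase, $\Sigma$ is within $CB\zeta$ of $v^*$.

**Step 5: Cost.** Consider the potential $\Sigma/\mu+\sum_b\Phi_b(\xi_b)$. By (11), each move lowers it by at least $\eta_1/32$. By (9), raising $t_b$ at heights below $\mu$ does not increase it.

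Each phase starts with $\Sigma-v^*\le2\nu B\mu$, so the term $\Sigma/\mu$ falls by at most $2\nu B$ over the phase. The changes in $\sum_b\Phi_b$ telescope across phases. By (7),

$$\Phi_b(\xi_b^0)-\Phi_b(\xi_b)\le\nu\log\big(1+\|\xi_b-\xi_b^0\|_{\xi_b^0}\big)\le C(1+t_b).$$

At the end $\Sigma\le CB$, so $\sum_b\Phi_b$ falls by at most $CB$ in total. There are therefore at most $CB\log(2+1/\zeta)$ moves.

Each move has total length $\eta_1$, and a term must travel at least $\eta_1$ between surveys. The number of surveys is thus at most $B$ plus the number of moves, which proves the lemma.

### A.9 Proof of Lemma 8

Repeated substitution in (2) gives

$$W(x_0,z_0)=\max_{(y_\omega)\in Y^{I_K}}\Big\{\sum_{\omega\in I_K}w(\omega)\,\bar r(x_\omega,y_\omega,z_\omega)+\sum_{\omega\in F_K}w(\omega)\,W(x_\omega,z_\omega)\Big\}.$$

There are $B\le CK^s(\log K)^{|Z|}$ terms by Lemma 1(i). Each is continuous, concave, bounded by $C$, and depends on one or two of the variables.

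Terms in the first sum can be evaluated exactly. Terms in the second have $x_\omega\in Y$ and $w(\omega)\le1/K$, so the given routine evaluates them within $e/K$. Change signs, rescale to $[0,1]$, and apply Lemma 7 with $\zeta=Ce/K$.

## References

Bakhvalov, N. S. (1959): "On the Approximate Calculation of Multiple Integrals," English translation in *Journal of Complexity*, 31 (2015), 502–516.

Barros, P., and V. Guigues (2026): "Bidirectional SDDP with Dimension-Free Complexity for Solving Strongly Convex Stochastic Dynamic Programming Equations," arXiv:2606.10161.

Bertsekas, D. P. (2022): *Lessons from AlphaZero for Optimal, Model Predictive, and Adaptive Control*. Athena Scientific.

Boldrin, M., and L. Montrucchio (1986): "On the Indeterminacy of Capital Accumulation Paths," *Journal of Economic Theory*, 40(1), 26–39.

Bonnesen, T., and W. Fenchel (1934): *Theorie der konvexen Körper*. Springer.

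Bronshtein, E. M., and L. D. Ivanov (1975): "The Approximation of Convex Sets by Polyhedra," *Siberian Mathematical Journal*, 16, 852–853.

Buşoniu, L., and R. Munos (2012): "Optimistic Planning for Markov Decision Processes," *Proceedings of Machine Learning Research*, 22, 182–189.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva (2022): "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time," *IEEE Symposium on Foundations of Computer Science*.

Chow, C.-S., and J. N. Tsitsiklis (1989): "The Complexity of Dynamic Programming," *Journal of Complexity*, 5(4), 466–488.

Chow, C.-S., and J. N. Tsitsiklis (1991): "An Optimal One-way Multigrid Algorithm for Discrete-time Stochastic Control," *IEEE Transactions on Automatic Control*, 36(8), 898–914.

"The Cost of Solving a Discounted Bellman Equation at One State" (2026), arXiv:2612.24076.

Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye (2022): "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity," arXiv:2208.03811.

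Dudley, R. M. (1974): "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *Journal of Approximation Theory*, 10(3), 227–236.

Fukushima, K., and Y. Waki (2012): "A Polyhedral Approximation Approach to Concave Numerical Dynamic Programming," version of November 27.

Graf, S., and H. Luschgy (2000): *Foundations of Quantization for Probability Distributions*. Springer.

Ju, C., and G. Lan (2023): "Dual Dynamic Programming for Stochastic Programs over an Infinite Horizon," arXiv:2303.02024.

Lan, G. (2022): "Complexity of Stochastic Dual Dynamic Programming," *Mathematical Programming*, 191, 717–754.

Leclère, V. (2026): "SDDP Has Polynomial Iteration Complexity in the Horizon," arXiv:2610.12713.

Moreau, J.-J. (1965): "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, 93, 273–299.

Nesterov, Y., and A. Nemirovskii (1994): *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

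Rust, J. (1997): "Using Randomization to Break the Curse of Dimensionality," *Econometrica*, 65(3), 487–516.

Santos, M. S., and J. Vigo-Aguiar (1998): "Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models," *Econometrica*, 66(2), 409–426.

Stokey, N. L., R. E. Lucas, Jr., and E. C. Prescott (1989): *Recursive Methods in Economic Dynamics*. Harvard University Press.

Zhang, S., and X. A. Sun (2022): "Stochastic Dual Dynamic Programming for Multistage Stochastic Mixed-Integer Nonlinear Optimization," *Mathematical Programming*, 196, 935–985.
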